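# How many components can a density ratio identify? Kruskal-type conditions for nonlinear ICA with complementary data

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning estimates the ratio between the joint density of input and complementary data and the product of their marginals. Suppose that the logarithm of this ratio is a sum of $d$ terms, each coupling one nonlinear feature of the input to one nonlinear feature of the complementary data. Sasaki and Takenouchi showed that the input features can be recovered when $d=D_x\le D_u$, where $D_x$ and $D_u$ are the data dimensionalities. This paper asks how large $d$ can be, and shows that it can exceed both dimensionalities. For features in general position and terms satisfying a standard nondegeneracy condition, the decomposition is unique among all smooth decompositions with $d$ terms whenever $4d+3\le 3(k_x+k_u)$, where $k_x=\min(d,D_x)$ and $k_u=\min(d,D_u)$. For $k_x=k_u$ this is sharp and coincides with Kruskal's bound for third-order tensors. Next, we determine the exact threshold in nonlinear ICA. If the terms have order $K\ge2$, recovery is guaranteed precisely when $D_x<K+(k_u-1)K(K+1)/2$. For $K=2$, complementary data of dimensionality $\lceil (D_x+2)/3\rceil$ therefore suffice, and no smaller dimensionality does in general.

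## 1 Introduction

Nonlinear independent component analysis (ICA) seeks latent components behind data $x\in\mathbb R^{D_x}$. Independence alone does not determine them (Hyvärinen and Pajunen, 1999), but they can become identifiable when $x$ is observed together with complementary data $u\in\mathbb R^{D_u}$ (Hyvärinen and Morioka, 2017; Hyvärinen et al., 2019). Contrastive methods fit a sum of componentwise terms to the log-density ratio of $(x,u)$. Their justification is a uniqueness theorem for that sum.

Sasaki and Takenouchi (2022) drew attention to the role of $D_u$. They proved recovery of $d=D_x$ components under $2D_x\le D_u$. They then reduced the requirement to $D_x\le D_u$ by introducing a *pairwise* model, in which each term involves a single learned feature of $x$ and a single learned feature of $u$.

The pairwise model treats $x$ and $u$ symmetrically, and it makes sense for any number of terms. This suggests a question which, to our knowledge, has not been raised: how many pairwise terms can a density ratio identify? The usual argument diagonalizes the matrix of mixed derivatives in $x$ and $u$, and thus stops at $d=\min(D_x,D_u)$.

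We give two answers. The first is an analogue of Kruskal's uniqueness theorem for tensors in which the factors are arbitrary smooth functions. When $D_x=D_u=D$, it identifies up to $(3D-2)/2$ terms of order two and up to $2D-2$ terms of order three. Here the order generalizes the number of sufficient statistics of an exponential family. Both numbers are optimal. They equal the classical bounds for linear features, so allowing nonlinear features costs nothing in these cases. With terms of sufficiently high order, any number of components can be identified from two-dimensional data.

The second answer concerns nonlinear ICA, where we obtain the exact trade-off between the order and $D_u$. For example, ten sources require $D_u=4$ at order two, $D_u=3$ at order three and $D_u=2$ at order four.

Section 2 states the problem and reviews related work. Section 3 gives the recovery conditions, Section 4 shows where they are sharp, and Section 5 concludes. Proofs are in the appendices.

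## 2 Problem formulation and background

### 2.1 Pairwise decompositions of the density ratio

Let $x$ and $u$ range over open subsets of $\mathbb R^{D_x}$ and $\mathbb R^{D_u}$. All functions are $C^\infty$, and $d\ge2$. We suppose that

$$
r(x,u):=\log\frac{p(x,u)}{p(x)p(u)}=\sum_{i=1}^d q_i\big(s_i(x),\lambda_i(u)\big)+a(x)+b(u), \tag{1}
$$

where the features $s_i$ and $\lambda_i$ are scalar. A *fitted decomposition* is any identity

$$
r(x,u)=\sum_{j=1}^d \psi_j\big(z_j(x),w_j(u)\big)+\tilde a(x)+\tilde b(u) \tag{2}
$$

with scalar $z_j$ and $w_j$. Nothing beyond smoothness is assumed about (2). In particular, some of its terms may vanish.

We say that (2) *recovers the components* if there is a permutation $\pi$ with the following property. Near every point of a dense open set, $z_{\pi(i)}$ is an invertible function of $s_i$ and $w_{\pi(i)}$ is an invertible function of $\lambda_i$, for all $i$.

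Two assumptions are placed on the true decomposition (1). They involve integers $2\le k_x,k_u\le d$ and $K\ge2$.

- **(A1)** On a dense set of $x$, any $k_x$ of the gradients $\nabla s_i(x)$ are linearly independent. On a dense set of $u$, any $k_u$ of the gradients $\nabla\lambda_i(u)$ are linearly independent.
- **(A2)** Every $q_i$ has *order* $K$: the matrix $\Psi_i:=(\partial_1^m\partial_2^n q_i)_{m,n=1}^K$ is invertible on a dense subset of the domain of $q_i$.

For gradients in general position, (A1) holds with $k_x=\min(d,D_x)$ and $k_u=\min(d,D_u)$. These numbers are the effective dimensionalities, since appending irrelevant coordinates to the data does not increase them.

For $K=2$, (A2) says that $\partial_1\partial_2q_i$ is not of the form $\alpha(s)\beta(\lambda)$ on any open rectangle. For an exponential family $q_i(s,\lambda)=\sum_{m=1}^K T_m(s)\phi_m(\lambda)$, the determinant of $\Psi_i$ is the product of the Wronskians of $(T_m')$ and $(\phi_m')$. Thus (A2) holds when both families of derivatives are analytic and linearly independent.

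### 2.2 Nonlinear ICA and overcomplete models

In nonlinear ICA, $x=f(s)$ for a diffeomorphism $f$, and $\log p(s|u)=\sum_i q_i(s_i,\lambda_i(u))-\log Z(u)$. This gives (1) with $k_x=d=D_x$. Theorem 3 of Sasaki and Takenouchi (2022) treats this model. Its proof uses the $\lambda_i$ as coordinates, which corresponds to $k_u=d$. Results for temporally dependent sources, where $u$ is a past observation, have the same square structure (Hyvärinen and Morioka, 2017; Hälvä et al., 2021; Schell and Oberhauser, 2023). Their nondegeneracy conditions are close to (A2) with $K=2$, although some allow one exceptional source, which we do not. Sasaki (2024) studies a related dimensionality condition for two latent vectors.

Hyvärinen et al. (2019) do not restrict $D_u$. They instead require the $2d$ functions $\partial_1q_i(s_i,\lambda_i(\cdot))$ and $\partial_1^2q_i(s_i,\lambda_i(\cdot))$ to be linearly independent modulo constants. Khemakhem et al. (2020a) require $Kd$ affinely independent natural parameters. Much less variation in $u$ is enough when the mixing is restricted, for instance to triangular maps (Montagna and Locatello, 2026). All these results take $d\le D_x$.

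For $d>D_x$, (1) is a conditional version of the overcomplete energy-based models of Teh et al. (2003), with nonlinear features. Khemakhem et al. (2020b) identify the features of conditional energy-based models up to a linear map, and componentwise under further constraints on the architecture. We know of no earlier componentwise uniqueness theorem for (1) with unrestricted features and $d>D_x$.

### 2.3 Kruskal's theorem and web geometry

Suppose that a third-order tensor is a sum of $d$ rank-one terms, and that any $k_m$ of the factors in mode $m$ are independent. Kruskal (1977) proved that the decomposition is unique if $2d+2\le k_1+k_2+k_3$. Sidiropoulos and Bro (2000) extended this to higher orders, and Derksen (2013) proved sharpness.

Sums of nonlinear functions of *linear* features can be reduced to this theorem by stacking derivatives taken at different points (Dreesen et al., 2015). That reduction is unavailable here, because the gradients of the features change from point to point.

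We combine Kruskal's permutation lemma with a count of Taylor coefficients. The count is adapted from the bounds of Bol and Chern on the rank of a web, which parallel Castelnuovo's bound for algebraic curves (see Pereira and Pirio, 2015). Appendix B also borrows the use of tangent hyperplanes from the Lie–Wirtinger theory of translation manifolds (see Little, 1983), and the elimination step from proofs of the Darmois–Skitovich theorem (see Kagan et al., 1973).

## 3 Recovery conditions

Table 1 summarizes the results of this section and the next.

**Table 1.** Conditions for recovery of the components.

| Result | Setting | Condition | Sharp |
|---|---|---|---|
| Sasaki and Takenouchi | $d=D_x$ | $d\le D_u$ | no |
| Corollary 2 | $K=2$ | $4d+3\le3(k_x+k_u)$ | when $k_x=k_u$ |
| Corollary 2 | $K=3$, $k_x=k_u=k$ | $d\le 2k-2$ | yes |
| Theorem 1 | any $k_x,k_u\ge2$ | $d(d-1)<K$ | not claimed |
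| Theorem 3 | $k_x=d$ | $d<K+(k_u-1)K(K+1)/2$ | yes |

### 3.1 More components than dimensions

Define

$$
H(\omega;p,k):=\sum_{j=0}^{K-1}\min\{\omega,\;p+j(k-1)\}.
$$

Since $x$ and $u$ can be exchanged, we may suppose that $k_u\le k_x$.

**Theorem 1.** *Assume (A1–2) with $k_u\le k_x$, and one of the following conditions:*

- **(B1)** *The integer $\ell:=k_x+k_u-d-1$ is positive, and $H(d;1,k_x)+H(d;\ell,k_u)>Kd$.*
- **(B2)** *$K>d(d-1)$.*

*Then every fitted decomposition recovers the components.*

Appendix A contains the proof. At low orders, (B1) takes a simple form.

**Corollary 2.** *Under (A1–2), every fitted decomposition recovers the components in each of the following cases:*

1. *$K=2$ and $4d+3\le3(k_x+k_u)$.*
2. *$K=3$, $k_x=k_u=k$ and $d\le2k-2$.*

The first condition can be written as

$$
2d+2\le k_x+k_u+\left\lceil\frac{k_x+k_u}{2}\right\rceil .
$$

This is Kruskal's inequality with a third mode supplied by the nonlinearity of the $q_i$. Some nonlinearity is needed, because a bilinear sum $\sum_i s_i\lambda_i$ is unchanged under $s\mapsto As$, $\lambda\mapsto A^{-\top}\lambda$.

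Taking linear features and $q_i=c_i(s_i+\lambda_i)^3$ gives back Kruskal's uniqueness theorem for sums of cubes of linear forms. The corollary also allows arbitrary nonlinear features on both sides of the comparison. For example, with $D_x=D_u=10$ it identifies $14$ terms of order two, or $18$ terms of order three. It further shows that no decomposition with fewer terms exists, since a shorter one could be padded with constant features.

### 3.2 Nonlinear ICA: the exact dimensionality of complementary data

When the input features are functionally independent, we can determine the threshold at every order.

**Theorem 3.** *Assume (A1–2) and the following conditions:*

- **(C1)** *$k_x=d$.*
- **(C2)** *$d<N:=K+(k_u-1)K(K+1)/2$.*

*Then every fitted decomposition recovers the components.*

The proof is in Appendix B. Invertibility of $z=(z_1,\dots,z_d)$ is not assumed. The case $D_x>d$ is included, so the input may contain nuisance variables.

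In the usual ICA setting, $s$ ranges over a product of intervals and $z$ is a diffeomorphism. By continuity, $\partial z_{\pi(i)}/\partial s_l$ then vanishes everywhere for $l\ne i$. Hence $z$ equals $s$ globally, up to a permutation and strictly monotone scalar functions.

**Comparison with earlier conditions.** For $K=2$, (C2) reads $d\le3k_u-2$, which is about three times the number of sources allowed by $D_x\le D_u$. The theorem does not follow from the variability condition of Hyvärinen et al. (2019). Indeed, the model of Appendix C.2 restricted to $d=N-1$ sources satisfies Theorem 3, although its modulating functions span only $d+1$ dimensions, where variability requires $2d$.

**The experiment on dimensionality.** Section 5.1.2 of Sasaki and Takenouchi (2022) uses $q_i(s,\lambda)=-\log\cosh(s-\lambda)$ with random linear $\lambda_i$, and reports poor recovery when $D_u<D_x$.

For this model, $\det\Psi_i$ is, up to sign, the Wronskian of $g,g',\dots,g^{(K-1)}$ with $g=\operatorname{sech}^2$. If this analytic function vanished identically, $g$ would solve a linear differential equation with constant coefficients and would be entire. Since $g$ has poles, (A2) holds for every $K$. Moreover, (A1) holds almost surely with $k_u=2$ whenever $D_u\ge2$.

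Theorem 3 therefore applies for every $D_x$ and every $D_u\ge2$. In that range, the observed loss of accuracy cannot come from spurious exact solutions of the density ratio equation.

## 4 Sharpness of the conditions

The following examples are constructed in Appendix C. The first uses the classical linear dependence among powers of linear forms on the moment curve (compare Derksen, 2013).

**Proposition 4.** *Let $K,k\ge2$ and $2d\ge(K+1)(k-1)+2$. There is a density satisfying (1) and (A1–2) with $D_x=D_u=k_x=k_u=k$, together with a fitted decomposition in which no feature is a function of a single true feature.*

For $K=2$ and $K=3$, this range of $d$ is exactly the complement of the range in Corollary 2 with $k_x=k_u$.

**Proposition 5.** *Let $K,k_u\ge2$ and $d\ge N$. There is a nonlinear ICA model on $\mathbb R^d$ satisfying (A1–2) with $k_x=d$ and $D_u=k_u$, together with a fitted decomposition in which $z$ is a diffeomorphism but does not recover the components.*

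Thus (C2) cannot be weakened for any $K$ or $k_u$. In both examples the fitted feature maps are injective. Consequently $\tilde a$ and $\tilde b$ are functions of the fitted features, as the model of Sasaki and Takenouchi requires.

## 5 Conclusion

The number of components identified by a density ratio depends jointly on the dimensionalities and on the order of the terms, and it can exceed both dimensionalities. We determined the exact worst-case threshold for nonlinear ICA at every order, and for overcomplete models with $k_x=k_u$ at orders two and three.

The exact threshold remains open in the other overcomplete cases. For fixed $k_x=k_u$ and large $d$, our sufficient order is quadratic in $d$, whereas Proposition 4 only shows that it must be at least linear. All results concern exact decompositions of the population ratio and give no finite-sample guarantee.

## Appendix A. Proof of Theorem 1 and Corollary 2

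Call $(x_0,u_0)$ *regular* if the following hold:

- The independence in (A1) and the invertibility in (A2) hold at this point.
- Every subfamily of $\{\nabla s_i,\nabla z_j\}$ has constant rank near $x_0$.
- Every subfamily of $\{\nabla\lambda_i,\nabla w_j\}$ has constant rank near $u_0$.

Regular points form a dense open set. Indeed, ranks are locally constant on a dense open set, and $(s_i,\lambda_i)$ is an open map wherever both gradients are nonzero. Below, gradients are evaluated at a fixed regular point. We use three lemmas.

**Lemma 6.** *Let $\Omega\subset\{1,\dots,d\}$ have $\omega\ge1$ elements. Let $Y_t$ be finitely many vector fields near $u_0$ such that the matrix $(Y_t\lambda_i(u_0))_{i\in\Omega,t}$ has rank $p$ and no zero row. Define a matrix $Q$ through the chain rule*

$$
\partial^\beta Y_t(\phi\circ\lambda_i)(u_0)=\sum_{n=1}^K Q_{(i,n),(\beta,t)}\,\phi^{(n)}(\lambda_i(u_0)),\qquad i\in\Omega,\quad|\beta|\le K-1,
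$$

*where $\phi$ is an arbitrary smooth function of one variable. Then $\operatorname{rank}Q\ge H(\omega;p,k_u)$. The same holds for the $s_i$, with $k_x$ in place of $k_u$.*

Given subspaces $E\subset\mathbb R^{D_x}$ and $F\subset\mathbb R^{D_u}$, we say that a term *survives* if the gradient of its input feature is not orthogonal to $E$, and the gradient of its complementary feature is not orthogonal to $F$.

**Lemma 7.** *Suppose that $\omega\ge1$ true terms and $\omega'$ fitted terms survive. Let $p$ be the rank of the projections onto $F$ of the $\nabla\lambda_i$ belonging to surviving terms. Then*

$$
H(\omega;1,k_x)+H(\omega;p,k_u)\le K(\omega+\omega'). \tag{3}
$$

**Lemma 8** (permutation lemma; Kruskal, 1977; Stegeman and Sidiropoulos, 2007). *Let $A$ and $\bar A$ be real matrices of the same size with $d$ columns, and let any two columns of $A$ be linearly independent. Write $\|\cdot\|_0$ for the number of nonzero entries. Suppose that $\|v^\top A\|_0\le\|v^\top\bar A\|_0$ whenever $\|v^\top\bar A\|_0\le d-\operatorname{rank}\bar A+1$. Then $\bar A$ is obtained from $A$ by permuting the columns and multiplying them by nonzero scalars.*

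### A.1 Main proof

We first show that, at the regular point, the fitted gradients are nonzero multiples of the true ones under a common permutation.

**Under (B1).** For $v\in\mathbb R^{D_x}$, put

$$
I(v):=\{i:v^\top\nabla s_i\ne0\},\qquad J(v):=\{j:v^\top\nabla z_j\ne0\}.
$$

We claim that

$$
|J(v)|\le d-k_x+1\quad\Longrightarrow\quad \nabla\lambda_i\in L:=\operatorname{span}\{\nabla w_j:j\in J(v)\}\ \text{ for all } i\in I(v). \tag{4}
$$

Take $E=\mathbb Rv$ and $F=L^\perp$. No fitted term survives. If (4) fails, then $\omega\ge1$ true terms survive, and (3) holds with $\omega'=0$. There are two cases.

- If $\omega\le k_u$, the left-hand side of (3) is at least $2+2(K-1)\omega$, which exceeds $K\omega$.
- If $\omega>k_u$, then $p\ge k_u-\dim L\ge\ell$. The ratio $H(\omega;p,k)/\omega$ is nonincreasing in $\omega$ and nondecreasing in $p$. Since $\omega\le d$, (B1) again makes the left-hand side exceed $K\omega$.

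Both cases contradict (3), which proves (4).

In (4) we have $\dim L\le|J(v)|\le k_u-\ell<k_u$. By (A1), $L$ contains at most $\dim L$ of the $\nabla\lambda_i$. Hence

$$
|I(v)|\le|J(v)|\qquad\text{whenever } |J(v)|\le d-k_x+1.
$$

The case $J(v)=\emptyset$ shows that the span of the $\nabla z_j$ contains all the $\nabla s_i$, so its dimension is at least $k_x$. Lemma 8 therefore applies. After relabelling, $\nabla z_i$ is a nonzero multiple of $\nabla s_i$ for each $i$.

Now $I(v)=J(v)$. Whenever this set has at most $d-k_x+1$ elements, (4) and a dimension count show that $\{\nabla\lambda_l\}_{l\in I(v)}$ and $\{\nabla w_l\}_{l\in I(v)}$ are bases of the same space.

Fix $i$, and let $S\ni i$ have $d-k_x+1$ elements. The complement of $S$ has $k_x-1$ elements, so (A1) provides $v$ with $i\in I(v)\subset S$. It follows that

$$
0\ne\nabla w_i\in\operatorname{span}\{\nabla\lambda_l:l\in S\}.
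$$

Choose $S^+\ni i$ with $d-k_x+2\le k_u$ elements. The vectors $\{\nabla\lambda_l\}_{l\in S^+}$ are independent. Applying the last display to $S=S^+\setminus\{l\}$ for every $l\in S^+\setminus\{i\}$ shows that $\nabla w_i$ is a nonzero multiple of $\nabla\lambda_i$.

**Under (B2).** For $p\ge1$ and $k\ge2$,

$$
K\omega-H(\omega;p,k)\le\sum_{j\ge0}\max(\omega-1-j,0)=\frac{\omega(\omega-1)}2 .
$$

Thus (3) gives $K(\omega-\omega')\le d(d-1)<K$, so $\omega\le\omega'$ for all $E$ and $F$.

Taking both subspaces to be the whole space shows that all fitted gradients are nonzero. Next take $E=(\nabla z_j)^\perp$ and $F=\mathbb R^{D_u}$. This removes at least one fitted term and at most one true term, hence exactly one of each. Parallelism therefore matches the $\nabla z_j$ bijectively with the $\nabla s_i$. In the same way it matches the $\nabla w_j$ with the $\nabla\lambda_i$.

Finally, $E=(\nabla s_i)^\perp$ and $F=(\nabla\lambda_i)^\perp$ remove exactly one true term, and hence at most one fitted term. The two matchings must coincide.

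**From gradients to features.** Since the true gradients are pairwise independent, the permutation is unique and locally constant. It is determined by $x$ alone, and also by $u$ alone. Suppose that it equals $\pi_1$ on a product of open sets $O_1\times O_1'$ and $\pi_2$ on $O_2\times O_2'$. By density it is defined at some point of $O_1\times O_2'$, which gives $\pi_1=\pi_2$.

Two functions with parallel nonvanishing gradients on an open set are locally invertible functions of each other. This proves Theorem 1. ∎

### A.2 Proof of Lemma 6

For subspaces $C',C\subset\mathbb R^\Omega$, let $C'*C$ be the span of the entrywise products of their elements. Put

$$
C:=\{(y^\top\nabla\lambda_i)_{i\in\Omega}:y\in\mathbb R^{D_u}\}.
$$

By (A1), an element of $C$ can be prescribed freely on any set of at most $k_u$ coordinates.

Suppose that no coordinate vanishes identically on $C'$. Then the same is true of $C'*C$, and

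$$
\dim(C'*C)\ge\min\{\omega,\ \dim C'+k_u-1\}. \tag{5}
$$

To verify this standard bound, choose $S\subset\Omega$ such that $C'$ restricts isomorphically onto $\mathbb R^S$. Choose $R\subset\Omega\setminus S$ with $\min\{\omega-|S|,k_u-1\}$ elements, and write $e_i$ for the $i$-th coordinate vector.

- For $i\in S$, multiply an element of $C'$ equal to $e_i$ on $S$ by an element of $C$ equal to $e_i$ on $R\cup\{i\}$. The product equals $e_i$ on $S\cup R$.
- For $i\in R$, multiply an element of $C'$ whose $i$-th entry is one by an element of $C$ equal to $e_i$ on $R$. The product equals $e_i$ on $R$.

Hence $C'*C$ restricts onto $\mathbb R^{S\cup R}$, which proves (5).

Group the rows of $Q$ by $n$ and its columns by $|\beta|$. Entries with $n>|\beta|+1$ vanish, and entries with $n=|\beta|+1$ equal $(\nabla\lambda_i)^\beta\,Y_t\lambda_i$. Thus $Q$ is block triangular. The column spaces $C_0,\dots,C_{K-1}$ of its diagonal blocks satisfy $\dim C_0=p$ and $C_{j+1}=C_j*C$. By (5),

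$$
\operatorname{rank}Q\ge\sum_{j=0}^{K-1}\dim C_j\ge H(\omega;p,k_u).\qquad∎
$$

### A.3 Proof of Lemma 7

Consider those gradients $\nabla s_i$ and $\nabla z_j$ that are orthogonal to $E$ at $x_0$. Their rank is constant near $x_0$. A basis of $E$ therefore extends to smooth vector fields $X_\tau$ that remain orthogonal to all of them. Extend a basis of $F$ to vector fields $Y_t$ in the same way.

Each operator $X_\tau Y_t$ annihilates every nonsurviving term on a whole neighbourhood. It also annihilates functions of $x$ alone and of $u$ alone.

Form the matrix

$$
M:=\big(\partial_x^\alpha\partial_u^\beta X_\tau Y_t\,r(x_0,u_0)\big)_{(\alpha,\tau),(\beta,t)},\qquad|\alpha|,|\beta|\le K-1.
$$

Let $\Omega$ index the surviving true terms. By (1) and the chain rule, $M=P^\top\Psi Q$. Here $P$ and $Q$ are the matrices of Lemma 6 for $(s_i,X_\tau)$ and $(\lambda_i,Y_t)$, and $\Psi=\operatorname{diag}(\Psi_i)_{i\in\Omega}$ is invertible of size $K\omega$. Sylvester's rank inequality and Lemma 6 give

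$$
\operatorname{rank}M\ge H(\omega;1,k_x)+H(\omega;p,k_u)-K\omega.
$$

Applying the chain rule to (2) factors $M$ through a space of dimension $K\omega'$. Hence $\operatorname{rank}M\le K\omega'$, and (3) follows. ∎

### A.4 Proof of Corollary 2

In the first case, assume $k_u\le k_x$. The hypothesis gives $k_x+k_u>d+1$, so $\ell\ge1$. The inequality in (B1) reads

$$
1+k_x+\ell+\min\{d,\ \ell+k_u-1\}>2d.
$$

It is equivalent to the pair of inequalities $2k_x+k_u>2d$ and $3(k_x+k_u)>4d+2$. The second is the hypothesis, and it implies the first because $k_u\le k_x$.

In the second case, again $\ell\ge1$. Each of the two terms in (B1) is at least $1+k+d$, and $2(1+k+d)>3d$. ∎

## Appendix B. Proof of Theorem 3

By the last part of Appendix A.1, it suffices to match the gradients on some open subset of any given open set. We may therefore shrink to smaller nonempty open sets freely.

Start in a product neighbourhood of a regular point, small enough that all its points are regular and the ranks are constant. Let its $u$-factor be a ball $U$. By (C1), we may assume that $s_1,\dots,s_d$ are among the coordinates of a box.

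Work in the vector space $C^\infty(U)/\mathbb R$ of functions modulo constants, and define the curves

$$
\gamma_i(t):=q_i(t,\lambda_i(\cdot)),\qquad\eta_j(t):=\psi_j(t,w_j(\cdot)).
$$

Differentiating (1) and (2) in $x$ gives

$$
\sum_i\gamma_i'(s_i)\,\mathrm ds_i=\sum_j\eta_j'(z_j)\,\mathrm dz_j. \tag{6}
$$

For $I\subset\{1,\dots,d\}$, let $T_I(s):=\operatorname{span}\{\gamma_i'(s_i):i\in I\}$. Let $V_I$ be the span of all $T_I(s)$ as $s$ ranges over the current box.

**Lemma 9.** *On every such box, $\dim V_I>|I|$ for all nonempty $I$.*

### B.1 Main proof

We use the following elementary fact. If a smooth family of linearly independent vectors has its derivative in some parameter inside its own span, then the span does not depend on that parameter. Here the coefficients of the derivative are smooth, as one sees by evaluating at finitely many $u$. The fact then follows by solving the resulting linear differential equation.

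Shrink the box so that every subfamily of $\{\gamma_i',\gamma_i''\}$ has constant rank.

**Step 1: the vectors $\gamma_i'$ are independent.** Otherwise, let $I$ be a minimal dependent set. For each $i\in I$, the space $T_I=T_{I\setminus\{i\}}$ does not depend on $s_i$. Hence $T_I$ is constant and $\dim V_I=|I|-1$, contradicting Lemma 9.

The left-hand side of (6) thus has rank $d$. It follows that the $\mathrm dz_j$ form a basis of the span of the $\mathrm ds_i$. Locally, $z$ is therefore a diffeomorphic function of $s$.

**Step 2: no $\gamma_i''$ lies in $T_{\{1,\dots,d\}}$.** Otherwise, let $I$ be the smallest set containing $i$ such that $\gamma_i''\in T_I$. By the elementary fact, $T_I$ does not depend on $s_i$. For $l\in I\setminus\{i\}$, we can replace $\gamma_l'$ by $\gamma_i''$ in the basis of $T_I$, so $T_I$ does not depend on $s_l$ either. Then $\dim V_I=|I|$, again contradicting Lemma 9.

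**Step 3: a mixed block spans one extra dimension.** Put $\theta_{ij}:=\partial s_i/\partial z_j$, and shrink the box so that the zero pattern of this matrix is constant. Join $i$ to $j$ when $\theta_{ij}\ne0$. Let $(I,J)$ be a connected component of the resulting bipartite graph. Since $(\theta_{ij})$ is invertible, $|I|=|J|$, and $s_I$ and $z_J$ are locally functions of each other.

Suppose, for a contradiction, that $|I|\ge2$. By (6), $\eta_j'=\sum_{i\in I}\theta_{ij}\gamma_i'$ for $j\in J$. Differentiating in $s_i$ yields

$$
\frac{\partial z_j}{\partial s_i}\,\eta_j''\equiv\theta_{ij}\,\gamma_i''\pmod{T_I}.
$$

On each edge, the right-hand side is nonzero modulo $T_I$ by Step 2. By connectedness, all the spaces $T_I+\mathbb R\gamma_i''$ with $i\in I$ and $T_I+\mathbb R\eta_j''$ with $j\in J$ are a single space $V$ of dimension $|I|+1$.

The space $V$ is constant. To check this in the variable $s_l$, use the basis formed by the $\gamma_m'$, $m\in I$, and one $\gamma_i''$ with $i\ne l$. The only nonzero derivative of a basis vector is $\gamma_l''$, which lies in $V$.

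Fix a base point and translate each curve to vanish there. All the curves of the block then lie in $V$, and

$$
\sum_{i\in I}\gamma_i(s_i)=\sum_{j\in J}\eta_j(z_j). \tag{7}
$$

**Step 4: passing to the dual space.** Choose $\xi_0\in V^*$ whose kernel is $T_I$ at the base point. For each curve $c$ in (7), we have $\langle\xi_0,c'\rangle=0$ and $\langle\xi_0,c''\rangle\ne0$ there. For $\xi$ in a small ball around $\xi_0$, the equation $\langle\xi,c'(t)\rangle=0$ therefore has a unique nearby solution $t_c(\xi)$, which is smooth in $\xi$. Define

$$
\Phi_c(\xi):=\langle\xi,c(t_c(\xi))\rangle.
$$

Then $\nabla\Phi_c(\xi)=c(t_c(\xi))$, and so Euler's identity $\langle\xi,\nabla\Phi_c\rangle=\Phi_c$ holds.

At the point $s_I=(t_{\gamma_i}(\xi))_{i\in I}$, the functional $\xi$ annihilates $T_I$, which contains each $\eta_j'(z_j)$. Hence $z_j=t_{\eta_j}(\xi)$, and (7) gives

$$
\sum_{i\in I}\Phi_{\gamma_i}-\sum_{j\in J}\Phi_{\eta_j}=0. \tag{8}
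$$

Every $s_I$ near the base point arises in this way, by taking $\xi$ with kernel $T_I(s)$.

**Step 5: using the pairwise form.** By regularity, each $\nabla w_j$ vanishes either identically or nowhere on $U$. The first possibility is excluded because $\eta_j'\ne0$. Also by regularity, any two of the gradients $\nabla\lambda_i,\nabla w_j$ are parallel either everywhere or nowhere on $U$.

Sort the curves of the block into classes $\alpha$ by parallelism of these gradients. Let $W_\alpha\subset V$ consist of the functions whose gradient is everywhere a multiple of the gradient of class $\alpha$. The curves of class $\alpha$ lie in $W_\alpha$. For $\alpha\ne\beta$ we have $W_\alpha\cap W_\beta=\{0\}$, and thus $W_\alpha^\perp+W_\beta^\perp=V^*$.

Let $\Phi_\alpha$ be the signed sum of the terms of (8) in class $\alpha$. Then $\sum_\alpha\Phi_\alpha=0$, and derivatives along $W_\alpha^\perp$ annihilate $\Phi_\alpha$.

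Fix $\alpha$, and take arbitrary $v_\beta\in V^*$ for $\beta\ne\alpha$. Choose $v_\beta'\in W_\beta^\perp$ with $v_\beta-v_\beta'\in W_\alpha^\perp$. Then

$$
\Big(\prod_{\beta\ne\alpha}\partial_{v_\beta}\Big)\Phi_\alpha=\Big(\prod_{\beta\ne\alpha}\partial_{v'_\beta}\Big)\Phi_\alpha=-\Big(\prod_{\beta\ne\alpha}\partial_{v'_\beta}\Big)\sum_{\delta\ne\alpha}\Phi_\delta=0.
$$

So $\Phi_\alpha$ is a polynomial. By Euler's identity it is linear, and its gradient is constant.

Since $k_u\ge2$, the curves $\gamma_i$ lie in distinct classes. For the class $\alpha$ of $\gamma_i$, constancy of $\nabla\Phi_\alpha$ says that

$$
\gamma_i(s_i)-\sum_{j:\ \eta_j\in\alpha}\eta_j(z_j)\quad\text{is constant}.
$$

As $\gamma_i'\ne0$, each of these $|I|$ classes contains at least one $\eta_j$. Since $|J|=|I|$, each contains exactly one. Thus every $\mathrm ds_i$ is a multiple of a distinct $\mathrm dz_j$, and the graph on $(I,J)$ is a perfect matching. This contradicts connectedness.

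Every component is therefore a single edge $(i,j)$. For such an edge, $\nabla z_j$ is a nonzero multiple of $\nabla s_i$, and $\eta_j'=\theta_{ij}\gamma_i'\ne0$. The gradient of this nonconstant function of $u$ is a multiple of both $\nabla w_j$ and $\nabla\lambda_i$. These two gradients are therefore nonzero and parallel at some point of $U$, and by regularity on all of $U$. ∎

### B.2 Proof of Lemma 9

We may assume that $V_I$ is finite-dimensional. It then contains the derivatives $\gamma_i^{(m)}(s_i)$ for $i\in I$ and $1\le m\le K$.

At a regular point, the $u$-derivatives of orders $1$ to $K$ of these functions form the matrix $\operatorname{diag}(\Psi_i)_{i\in I}\,Q$. Here $Q$ is the matrix of Lemma 6 with $\Omega=I$ and the coordinate vector fields, so that $p\ge\min(|I|,k_u)$. Consequently,

$$
\dim V_I\ge\sum_{j=1}^K\min\{|I|,\ 1+j(k_u-1)\}.
$$

If $|I|\le1+K(k_u-1)$, the last summand is $|I|$, and there is another positive summand because $K\ge2$. Otherwise the sum equals $N$, and $N>d\ge|I|$ by (C2). ∎

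## Appendix C. Proofs of Propositions 4 and 5

For distinct real numbers $t_i$ and an integer $k\ge2$, put $v_i:=(1,t_i,\dots,t_i^{k-1})^\top$. Any $k$ of these vectors are linearly independent.

### C.1 Proof of Proposition 4

Take $2d$ nodes and put $c_i:=\prod_{l\ne i}(t_i-t_l)^{-1}$. Lagrange interpolation gives $\sum_{i=1}^{2d}c_iP(t_i)=0$ for every polynomial $P$ of degree at most $2d-2$. Since $(K+1)(k-1)\le2d-2$,

$$
\sum_{i=1}^dc_i\,(v_i^\top x+v_i^\top u)^{K+1}=-\sum_{i=d+1}^{2d}c_i\,(v_i^\top x+v_i^\top u)^{K+1}.
$$

On $(0,1)^k\times(0,1)^k$, let $p(x,u)$ be proportional to the exponential of the left-hand side. Then (1) holds with $s_i=v_i^\top x$, $\lambda_i=v_i^\top u$ and $q_i(s,\lambda)=c_i(s+\lambda)^{K+1}$.

The hypothesis implies $d\ge k$, so (A1) holds with $k_x=k_u=k$. The $(m,n)$ entry of $\Psi_i$ vanishes for $m+n>K+1$ and is a nonzero constant for $m+n=K+1$, so (A2) holds.

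The right-hand side gives a fitted decomposition. None of its feature gradients is parallel to a true one. ∎

### C.2 Proof of Proposition 5

Take $k=k_u$ and $d$ nodes, and put $\lambda_i(u):=v_i^\top u$.

Expand $(u_1+tu_2+\dots+t^{k-1}u_k)^j$ in powers of $t$. The $1+j(k-1)$ coefficients are nonzero polynomials with disjoint sets of monomials, so they are linearly independent. Call their span $P_j$. By the Vandermonde determinant, any $1+j(k-1)$ of the functions $\lambda_i^j$ form a basis of $P_j$.

The space $V:=P_1\oplus\dots\oplus P_K$ has dimension $N$. We can thus choose exponents $j(i)\in\{1,\dots,K\}$ such that $\{\lambda_i^{j(i)}\}_{i\le N}$ is a basis of $V$. Put $j(i):=1$ for $i>N$. For $\varepsilon>0$, define

$$
q_i(s,\lambda):=s\lambda^{j(i)}+\varepsilon\sum_{j=1}^K\sin(js)\,\lambda^j,\qquad p(s|u)\propto\prod_{i=1}^d\exp\big(q_i(s_i,\lambda_i(u))-s_i^2/2\big).
$$

Let $x=s$, and let $u$ be standard normal. Then (1) and (A1) hold. The coefficients of $\lambda,\dots,\lambda^K$ in $q_i$ are analytic and have linearly independent derivatives. Hence (A2) holds by the Wronskian criterion of Section 2.1.

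Consider the map

$$
\Gamma:\mathbb R^N\to V,\qquad\Gamma(s_1,\dots,s_N):=\sum_{i\le N}q_i(s_i,\lambda_i(\cdot)).
$$

It is a linear isomorphism plus a perturbation whose derivative is uniformly $O(\varepsilon)$. It is therefore a diffeomorphism for small $\varepsilon$.

For any basis $w_1,\dots,w_N$ of $V$, let $z_1,\dots,z_N$ be the coordinates of $\Gamma$ in that basis. Then

$$
\sum_{i\le N}q_i(s_i,\lambda_i(u))=\sum_{j\le N}z_j(s)\,w_j(u).
$$

Keeping the terms with $i>N$ unchanged gives a fitted decomposition in which $z$ is a diffeomorphism of $\mathbb R^d$. The map $w$ is injective because $V$ contains all linear functions.

By choosing the basis, we can make the Jacobian of $(z_1,\dots,z_N)$ with respect to $(s_1,\dots,s_N)$ at the origin equal to any invertible matrix. If that matrix has no zero entry, each of $z_1,\dots,z_N$ depends on all of $s_1,\dots,s_N$ near the origin, so the components are not recovered. ∎
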